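# Convergence to a common solution of countably many variational inequality problems depends on the order type of the resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahzad, Zegeye and Alotaibi proved that a Halpern iteration built from a composition of finitely many Bregman resolvents converges strongly to a common solution of the corresponding monotone variational inequalities. We determine how far finiteness can be dropped. Given countably many inequalities, let step $n$ compose the first $N_n$ resolvents according to a fixed linear order of the indices. Call the order *safe* if their conclusion holds for every family with a common solution and every sequence $N_n\to\infty$. Under their assumptions, the orders that are safe for all spaces and parameters are exactly those that embed in $\omega+\omega^*$. In finite dimension at least two, an order is safe exactly when it contains no copy of $\omega^*+\omega^*$. For $f=\frac1p\|\cdot\|^p$, $1<p<\infty$, and nonincreasing anchor weights, the safe orders in $\ell^p$ are the suborders of $\omega+\omega^*$ and the ordinals below $\omega^2$, whereas in $L^p[0,1]$, $p\ne2$, only the former are safe. The counterexamples consist of gradients of smooth convex functions.

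**MSC:** 47H05; 47J25; 06A05

**Keywords:** Bregman distance; monotone mappings; Halpern iteration; variational inequality problems; order types

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. As in [1], $f:E\to\mathbb R$ always denotes a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Its *Bregman distance* [2] is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
For a nonempty closed convex set $C$, the *Bregman projection* $P^f_Cx$ minimizes $D_f(\cdot,x)$ over $C$.

For a continuous monotone mapping $A:C\to E^*$, put
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
The *resolvent* $T_rx$, $r>0$, is the point $z\in C$ such that
$$\langle Az,y-z\rangle+\tfrac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\quad\text{for all }y\in C.$$
For a family $\{A_i\}$ we write $T_{i,r}$ for the resolvents, $F_i=VI(C,A_i)$ and $\mathcal F=\bigcap_iF_i$.

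Halpern [3] introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ for a nonexpansive mapping $T$. Its convergence theorems, due to Wittmann [4] and Xu [5], use weights that satisfy
$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty\qquad\text{or}\qquad \alpha_{n+1}/\alpha_n\to1. \tag{1.1}$$
We call such weights *regular*. Nonincreasing weights are regular. Bauschke [6] treated finite families in Hilbert spaces, and Suantai, Cho and Cholamjiak [7] treated Bregman strongly nonexpansive mappings.

In 2013, Shahzad, Zegeye and Alotaibi [1] considered the scheme
$$\begin{cases}x_0=u\in C,\\ w_n=T_{N,r_n}\circ\cdots\circ T_{1,r_n}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)\big),\end{cases}\tag{1.2}$$
where $f^*$ is the Fenchel conjugate of $f$ and
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\inf_nr_n>0. \tag{1.3}$$
They proved, without (1.1), that $x_n\to P^f_{\mathcal F}u$ whenever $\mathcal F\ne\emptyset$. For a related scheme in Hilbert spaces, Sulaver [8] recently determined how fast $r_n$ may tend to zero. Here we examine the hypothesis that the family is finite.

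Countable families have been handled by nested convex combinations [9], by sequences of mappings with summable differences [10], by strongly relatively nonexpansive sequences [11], and by averages of finite strings [12].

**Remark 1.1** These results do not settle the direct extension of (1.2), in which the composition grows with $n$. A long composition can move a point far while hardly changing its distance to a solution. Moreover, all orderings of a finite set are isomorphic, while those of a countable set are not.

In this paper we fix a linear order $\prec$ on $\mathbb N=\{1,2,\dots\}$ and compose, at step $n$, the first $N_n$ resolvents in that order. Let $\omega$ denote the usual order of $\mathbb N$, $\omega^*$ its reverse, and $+$ concatenation. Thus $\omega+\omega$ describes two sequences of constraints processed one after the other, $\omega^*+\omega$ a family indexed by $\mathbb Z$, and $\omega^2$ a double sequence processed row by row.

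We prove that convergence to $P^f_{\mathcal F}u$, for all families with $\mathcal F\neq\emptyset$ and all $N_n\to\infty$, holds for exactly the following orders. Condition (1.3) is assumed in every row, and $1<p<\infty$.

| Space and function | Weights | Orders |
|---|---|---|
| $2\le\dim E<\infty$, any $f$ | any given sequence | those with no copy of $\omega^*+\omega^*$ |
| $\ell^p$, $f=\frac1p\Vert\cdot\Vert^p$ | any given regular sequence | suborders of $\omega+\omega^*$, and ordinals below $\omega^2$ |
| $L^p[0,1]$, $p\ne2$, $f=\frac1p\Vert\cdot\Vert^p$ | any given sequence | suborders of $\omega+\omega^*$ |
| $\ell^2$, $f=\frac12\Vert\cdot\Vert^2$ | all sequences at once | suborders of $\omega+\omega^*$ |

In every infinite-dimensional space and for every $f$, the order $\omega+\omega^*$ works, but $\omega+1+\omega^*$, which has one more index, does not. In the counterexamples behind these statements, $\{N_n\}$ is constructed together with the mappings. Some growth of $N_n$ is necessary in Hilbert spaces (Remark 3.5).

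The constructions use three earlier ideas. Moving a point along a sphere by many projections goes back to von Neumann [13] and underlies the examples of Hundal [14] and of Kopecká and Paszkiewicz [15]; Lemma 2.5 is a version for Bregman resolvents. The route through successive quarter circles in Theorem 3.3 is Hundal's. The oscillating functions used in $L^p$ are Opial's [16].

## 2 Preliminaries

We write $\hat x=\nabla f(x)$. The three-point identity is
$$D_f(q,x)-D_f(q,y)=D_f(y,x)+\langle\hat x-\hat y,y-q\rangle. \tag{2.1}$$
It shows that the left side is affine in $q$, and that $D_f(y,x)\le\langle\hat x-\hat y,x-y\rangle$.

**Lemma 2.1** ([17, Section 3.6], [18]) *The following hold.*

(i) *The function $f^*$ is finite, strictly convex and strongly coercive. The mappings $\nabla f$ and $\nabla f^*$ are mutually inverse, and both are bounded and uniformly continuous on bounded sets.*

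(ii) *Each set $\{x:D_f(q,x)\le M\}$ is bounded.*

(iii) *For bounded sequences, $D_f(y_n,x_n)\to0$ if and only if $\|y_n-x_n\|\to0$.*

**Lemma 2.2** ([18, 19]; see [1, Lemmas 2.2 and 2.7]) *If $z=P^f_Cx$ and $q\in C$, then $\langle\hat x-\hat z,q-z\rangle\le0$ and $D_f(q,z)\le D_f(q,x)$. If $A:C\to E^*$ is continuous and monotone, then $T_r$ is well defined, $VI(C,A)$ is closed and convex, and*
$$D_f(q,T_rx)+D_f(T_rx,x)\le D_f(q,x)\quad\text{for }q\in VI(C,A). \tag{2.2}$$

The next lemma is the usual Minty argument, as in [1].

**Lemma 2.3** *If $\inf_l r_l>0$, $y_l\rightharpoonup z$ and $T_{r_l}y_l-y_l\to0$, then $z\in VI(C,A)$.*

*Proof* Put $y'_l=T_{r_l}y_l\in C$. Then $z\in C$, and for $v\in C$,
$$\langle Av,v-y_l'\rangle\ge\langle Ay'_l,v-y'_l\rangle\ge-r_l^{-1}\langle\hat y'_l-\hat y_l,v-y'_l\rangle\to0.$$
Hence $\langle Av,v-z\rangle\ge0$. Replace $v$ by $z+t(v-z)$, divide by $t$, and let $t\downarrow0$. □

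**Lemma 2.4** *An order $\prec$ embeds in $\omega+\omega^*$ if and only if every index has finitely many predecessors or finitely many successors. If it does not embed, it contains a copy of one of*
$$\omega^*+\omega^*,\qquad\omega^*+\omega,\qquad\omega+1+\omega^*,\qquad\omega+\omega.$$
*If in addition it is not a well-order, it contains one of the first three.*

*Proof* The stated condition is clearly necessary. If it holds, the indices with finitely many predecessors form an initial segment that embeds in $\omega$, and the remaining indices embed in $\omega^*$.

Now let $i$ have infinitely many indices on each side. Each side contains a copy of $\omega$ or of $\omega^*$, which gives the four cases. If $\prec$ is not a well-order, at least one side contains $\omega^*$. □

For the counterexamples we take $C=E$, so that $T_rx=y$ means $\hat y+rAy=\hat x$. Subtracting a continuous affine function from $f$ changes neither $D_f$ nor the iteration. In the rest of this section and in all counterexamples we therefore assume $f(0)=0$ and $\nabla f(0)=0$.

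Call $\ell(x)=D_f(0,x)=f^*(\hat x)$ the *level* of $x$. We have
$$D_f(q,x)=f(q)-\langle\hat x,q\rangle+\ell(x),\qquad \ell(x)\ge\ell(y)+\langle\hat x-\hat y,y\rangle. \tag{2.3}$$
By (2.1) and Lemma 2.1, $\ell$ increases continuously and strictly from $0$ to $\infty$ along each ray from the origin.

A *ramp* is a mapping $v\mapsto\lambda(\langle\eta,v\rangle-\beta)_+\,\eta$, where $\lambda>0$, $\eta\in E^*$ and $\beta\in\mathbb R$. It is Lipschitz and is the gradient of a convex function.

A *$Q$-list* is a finite sequence of ramps, each of which satisfies $\langle\eta,q\rangle<\beta$ for all $q\in Q$. All members of a $Q$-list vanish on a weakly open convex set containing $Q$, so their resolvents fix every point of that set. Given $r>0$, the list *carries $x$ to $y$* if its resolvents, applied in succession, send $x$ to $y$.

Finally, a pair $(x,y)$ is a *$Q$-step* if $\inf_{q\in Q}\langle\hat x-\hat y,y-q\rangle>0$.

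**Lemma 2.5** *Let $Q\subset E$ be bounded with $0\in Q$, and suppose that*
$$\gamma:=\inf_{q\in Q}\big(D_f(q,x)-D_f(q,y)\big)>0. \tag{2.4}$$
*Assume one of the following:*

(a) *some $\nu\in E^*$ vanishes on $Q$ and is positive at $x$ and at $y$;*

(b) *$\overline{\operatorname{span}}\,Q$ has codimension at least two and does not contain $y$.*

*Then finitely many $Q$-steps lead from $x$ to $y$, and for each $r>0$ some $Q$-list carries $x$ to $y$.*

*Proof* A single $Q$-step $(x,y)$ is realized by one ramp. Indeed, put $\eta=\hat x-\hat y$, $\theta=\frac12\inf_{q\in Q}\langle\eta,y-q\rangle$ and
$$Av=(r\theta)^{-1}\big(\langle\eta,v-y\rangle+\theta\big)_+\,\eta .$$
This ramp forms a $Q$-list, and $\hat y+rAy=\hat x$. It remains to find the steps.

Assume (a), and consider the convex $C^1$ function
$$\Phi(t,s)=f^*\big((1-t)\hat x+t\hat y+s\nu\big)-(1-t)\ell(x)-t\ell(y).$$
It is coercive in $s$, and $\Phi(t,0)\le0$ for $t\in[0,1]$. Let $s(t)\ge0$ be the largest zero of $\Phi(t,\cdot)$. For $0<t<1$ we have $\Phi(t,0)<0$, so $\partial_s\Phi(t,s(t))>0$. For $t\in\{0,1\}$ we have $\Phi(t,0)=0$ and $\partial_s\Phi(t,0)>0$ by (a), so $s(t)=0$. A zero with positive $s$-derivative is always the largest zero, so the implicit function theorem shows that $s$ is $C^1$ on $[0,1]$.

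Thus $\xi(t)=(1-t)\hat x+t\hat y+s(t)\nu$ is a Lipschitz path from $\hat x$ to $\hat y$. By (2.3),
$$D_f\big(q,\nabla f^*(\xi(t))\big)=(1-t)D_f(q,x)+tD_f(q,y)\quad\text{for }q\in Q.$$
Put $y_j=\nabla f^*(\xi(j/m))$ for $0\le j\le m$. Uniformly in $j$,
$$D_f(y_j,y_{j-1})\le\|\hat y_j-\hat y_{j-1}\|\,\|y_j-y_{j-1}\|=o(1/m).$$
Now (2.1) gives $\langle\hat y_{j-1}-\hat y_j,y_j-q\rangle\ge\gamma/m-o(1/m)$ for all $q\in Q$. For large $m$, every pair $(y_{j-1},y_j)$ is a $Q$-step.

Assume (b). Let $O$ be the set of $x'$ such that $(x,x')$ is a $Q$-step and (2.4) holds with $x'$ in place of $x$. This set is open because $Q$ is bounded. It contains $\nabla f^*(\hat x+t(\hat y-\hat x))$ for small $t>0$, because (2.1) gives $\langle\hat x-\hat y,x-q\rangle\ge\gamma$ on $Q$. Choose $x'\in O$ outside the proper closed subspace $\overline{\operatorname{span}}\,Q+\mathbb Ry$. By the Hahn–Banach theorem, (a) holds for $x'$ and $y$. □

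In particular, when $\dim E=\infty$, a $\{0,2z\}$-list carries $x$ to $y$ whenever
$$y\notin\mathbb Rz,\qquad\ell(y)<\ell(x),\qquad\langle\hat y-\hat x,z\rangle\ge0. \tag{2.5}$$

We say that $\{v_k\}$ is an *escaping sequence at $z$ of level $c$* if $v_k\rightharpoonup z$ and $\ell(v_k)=c>\ell(z)$. Such a sequence has no norm convergent subsequence, so each finite-dimensional subspace contains only finitely many of its terms. If $\dim E=\infty$, one exists for every $z$ and every $c>\ell(z)$: take $v_k=z+t_ke_k$ with $\{e_k\}$ normalized and weakly null, and with suitable $t_k>0$.

**Lemma 2.6** *Let $\{v_k\}$ be an escaping sequence at $z\ne0$ of level $c$, with $\hat v_k\rightharpoonup\zeta$. Suppose that*
$$\langle\hat u,z\rangle>2+\sup_k\langle\hat v_k,v_k\rangle. \tag{2.6}$$
*There are $\bar\alpha\in(0,1)$ and $K>0$ with the following property. Fix $\alpha\in(0,\bar\alpha]$, $r>0$ and a $\{0,2z\}$-list. For all large $k$, the list carries $x=\nabla f^*(\alpha\hat u+(1-\alpha)\hat v_k)$ to a point $x'$ such that*
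$$\ell(x')\ge c+\alpha,\qquad\langle\hat x',z\rangle\le\langle\zeta,z\rangle+K\alpha. \tag{2.7}$$

*Proof* By uniform continuity of $\nabla f^*$, choose $\bar\alpha$ so that
$$D_f(v_k,x)\le\alpha\|\hat u-\hat v_k\|\,\|x-v_k\|\le\alpha/2$$
for all $k$ and all $\alpha\le\bar\alpha$.

The list vanishes on a weakly open convex set $U\supset\{0,2z\}$. For large $k$, the points $2v_k$ and $2v_k-2z$ lie in $U$. The affine function $\Delta(q)=D_f(q,x)-D_f(q,x')$ is nonnegative on $U$ by (2.2), and $\Delta(v_k)\le\alpha/2$. Since $v_k$ is the midpoint of $0$ and $2v_k$, and also of $2z$ and $2v_k-2z$, both $\Delta(0)$ and $\Delta(2z)$ lie in $[0,\alpha]$.

For large $k$, (2.3) and (2.6) give $\ell(x)\ge c+2\alpha$. Hence $\ell(x')=\ell(x)-\Delta(0)\ge c+\alpha$. Also
$$2\langle\hat x'-\hat x,z\rangle=\Delta(2z)-\Delta(0)\le\alpha,$$
and $\langle\hat v_k-\zeta,z\rangle\le\alpha/2$ for large $k$. So (2.7) holds with $K=1+\sup_k|\langle\hat u-\hat v_k,z\rangle|$. □

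## 3 Main results

Let $A_i:C\to E^*$, $i\in\mathbb N$, be continuous monotone mappings with $\mathcal F\ne\emptyset$, and let $N_n\to\infty$ be positive integers. At step $n$, list $\{1,\dots,N_n\}$ as $i_1\prec\cdots\prec i_{N_n}$. We study the process
$$\begin{cases}x_0=u\in C,\\ w_n=T_{i_{N_n},r_n}\circ\cdots\circ T_{i_1,r_n}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\hat u+(1-\alpha_n)\hat w_n\big),\end{cases}\tag{3.1}$$
always under (1.3). The passage from $x_n$ to $w_n$ is called *sweep $n$*.

Given $E$, $f$, $\{\alpha_n\}$ and $\{r_n\}$, the order $\prec$ is *safe* if $x_n\to P^f_{\mathcal F}u$ in norm for every such choice of $C$, $\{A_i\}$, $u$ and $\{N_n\}$.

**Theorem 3.1** *The order $\prec$ is safe in each of the following cases:*

(1) *$\prec$ embeds in $\omega+\omega^*$;*

(2) *$\dim E<\infty$ and $\prec$ contains no copy of $\omega^*+\omega^*$;*

(3) *$\nabla f$ is weakly sequentially continuous, the weights are regular, and $\prec$ is a well-order of type less than $\omega^2$.*

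*Proof* Put $x^*=P^f_{\mathcal F}u$, $\tilde x_n=\nabla f^*(\alpha_n\hat u+(1-\alpha_n)\hat w_n)$ and
$$s_n=D_f(x^*,x_n),\qquad b_n=D_f(x^*,w_n),\qquad d_n=s_n-b_n\ge0.$$
Let $h(z)=\langle\hat u-\nabla f(x^*),z-x^*\rangle$ and $h_n=h(\tilde x_n)$. By Lemma 2.2, $h\le0$ on $\mathcal F$.

We begin with the basic estimates of [1]. The function $\xi\mapsto D_f(x^*,\nabla f^*(\xi))$ is convex, with gradient $\nabla f^*(\xi)-x^*$. Convexity gives $s_{n+1}\le\alpha_ns_0+(1-\alpha_n)b_n$, so $s_n\le s_0$. Hence all points that occur in the process lie in a closed ball $\mathbb B$. Let $M>0$ bound $|h|$ on $\mathbb B$. The gradient inequality at $\nabla f(\tilde x_n)$, tested at $\alpha_n\nabla f(x^*)+(1-\alpha_n)\hat w_n$, gives
$$s_{n+1}\le(1-\alpha_n)b_n+\alpha_nh_n=s_n-d_n+\alpha_n(h_n-b_n). \tag{3.2}$$
Moreover, $\tilde x_n-w_n\to0$. Since $D_f(w_n,x_{n+1})\le D_f(w_n,\tilde x_n)$, also $x_{n+1}-w_n\to0$.

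Call a sequence $n_l\to\infty$ *quiet* if $d_{n_l+t}\to0$ for every fixed $t\ge0$. By (2.2), each single resolvent move $y\mapsto y'$ in sweep $n$ satisfies $D_f(y',y)\le d_n$. Along a quiet sequence, the lengths of the moves in sweep $n_l+t$ therefore tend to zero uniformly.

*Claim.* Suppose that for each $\varepsilon>0$ there is an integer $m\ge1$ such that the averages $\bar h_n=\frac1m\sum_{t=0}^{m-1}h_{n+t}$ satisfy $\limsup_l\bar h_{n_l}\le\varepsilon$ along every quiet sequence. If one can always take $m=1$, or if the weights are regular, then $x_n\to x^*$.

Suppose instead that $\limsup_n s_n=4\varepsilon>0$, and take the corresponding $m$. There is an integer $R$ such that
$$n\ge R\ \text{ and }\ d_n+\cdots+d_{n+R}\le1/R\quad\Longrightarrow\quad\bar h_n\le2\varepsilon,$$
since otherwise the exceptions for $R=1,2,\dots$ would form a quiet sequence.

Fix $\tau>0$ with $M\tau<\min\{\varepsilon,1/R\}$, and choose $k_l\to\infty$ with $s_{k_l}\to4\varepsilon$. Let $I_l=[j_l,k_l)$ be the shortest interval of integers with this right endpoint and $\sum_{I_l}\alpha_n\ge\tau$. By (1.3), $j_l\to\infty$ and $\sum_{I_l}\alpha_n\to\tau$. Summing the inequality $s_{n+1}\le s_n-d_n+M\alpha_n$ gives, for large $l$,
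$$\sum_{n\in I_l}d_n<1/R,\qquad b_n\ge3\varepsilon\quad\text{for }n\in I_l.$$
Thus $\bar h_n\le2\varepsilon$ on $I_l$, except possibly at its last $R$ indices.

Next, $\sum_{I_l}\alpha_n(h_n-\bar h_n)\to0$. This is trivial for $m=1$. For regular weights it follows by summation by parts, because $\sum_{I_l}|\alpha_{n+1}-\alpha_n|\to0$. Summing (3.2) now gives $s_{k_l}-s_{j_l}\le-\varepsilon\tau+o(1)$. Hence $\liminf_l s_{j_l}>4\varepsilon$, a contradiction. The claim is proved.

*Case 1.* Let $\{n_l\}$ be quiet. Pass to a subsequence along which $h_{n_l}$ tends to its upper limit and $w_{n_l}\rightharpoonup z$. Then also $x_{n_l+1}\rightharpoonup z$.

If $i$ has finitely many successors, the input of the $i$th resolvent in sweep $n_l$ is a bounded number of moves away from $w_{n_l}$. It converges weakly to $z$, so $z\in F_i$ by Lemma 2.3. If $i$ has finitely many predecessors, use sweep $n_l+1$ in the same way. By Lemma 2.4, $z\in\mathcal F$. Hence $\lim_l h_{n_l}=h(z)\le0$, and the claim applies with $m=1$.

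*Case 2.* Take $\{n_l\}$ and $z$ as before; convergence is now in norm. By a diagonal argument, we may assume that, for every $j$, the inputs of the $j$th resolvent in sweeps $n_l$ and $n_l+1$ converge, to $q_j$ and $q'_j$ respectively. Both limits lie in $F_j$.

Fix $i$. By hypothesis, either its predecessors or its successors are well ordered.

Suppose the predecessors are well ordered, and let $j\preceq i$ be least with $q'_j\ne z$, if there is such an index. Then $z\in F_{j'}$ for every $j'\prec j$. By (2.2),
$$D_f(z,q'_j)\le\lim_lD_f(z,x_{n_l+1})=0,$$
which is impossible. Hence $z=q_i'\in F_i$.

Suppose the successors are well ordered. The same induction, started at $i$ in sweep $n_l$, gives $q_j=q_i$ for all $j\succeq i$. Then $q_i\in F_j$ for all these $j$, and (2.2) gives $w_{n_l}\to q_i$. Again $z=q_i\in F_i$.

Thus $z\in\mathcal F$, and the claim applies with $m=1$.

*Case 3.* The order consists of blocks $B_0\prec\cdots\prec B_{J-1}$ of type $\omega$, followed by a finite set. Fix $\varepsilon>0$. By weak compactness of $\mathbb B$ and weak lower semicontinuity of the distance to a convex set, there is $\delta>0$ such that
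$$z\in\mathbb B,\quad\sup_i\operatorname{dist}(z,F_i)\le\delta\quad\Longrightarrow\quad h(z)\le\varepsilon/2. \tag{3.3}$$

Every quiet sequence has a subsequence along which, for all $t\ge0$ and $0\le j<J$, the point entering $B_j$ in sweep $n_l+t$ has a weak limit. Denote this limit by $z_k$, where $k=Jt+j$. As in Case 1, $z_k\in F_i$ for all $i\in B_j$. The point leaving that block converges weakly to $z_{k+1}$. Also, $z_{J(t+1)}\in F_i$ for every $i$ in the final finite set, and $h_{n_l+t}\to h(z_{J(t+1)})$.

Let $y_l$ and $y'_l$ be the points entering and leaving the block, and put $\Delta_l(q)=D_f(q,y_l)-D_f(q,y'_l)$. By (2.2), $\Delta_l(z_k)\ge0$ and $\Delta_l(x^*)\to0$. By (2.1),
$$\Delta_l(z_k)-\Delta_l(x^*)=\langle\hat y'_l-\hat y_l,z_k-x^*\rangle.$$
Weak sequential continuity of $\nabla f$ gives $\langle\hat z_{k+1}-\hat z_k,z_k-x^*\rangle\ge0$. Using (2.1) once more,
$$D_f(x^*,z_{k+1})-D_f(x^*,z_k)\ge D_f(z_k,z_{k+1}).$$

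It follows that $\sum_kD_f(z_k,z_{k+1})\le\sup_{\mathbb B}D_f(x^*,\cdot)$. By Lemma 2.1(iii), at most $M_0$ indices $k$ satisfy $\|z_{k+1}-z_k\|>\delta/J$, where $M_0$ does not depend on the quiet sequence. So (3.3) applies to $z_{Jt}$ for all but at most $M_0$ values of $t\ge1$. Therefore $\lim_l\bar h_{n_l}\le\varepsilon/2+MM_0/m$, and the claim applies with $m$ large. □

The next theorem gives counterexamples for arbitrary prescribed parameters.

**Theorem 3.2** *Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (1.3). Assume one of the following:*

(1) *$\dim E\ge2$ and $\prec$ contains $\omega^*+\omega^*$;*

(2) *$\dim E=\infty$ and $\prec$ contains $\omega^*+\omega$;*

(3) *$\dim E=\infty$ and $\prec$ contains $\omega+1+\omega^*$;*

(4) *$E=L^p[0,1]$, $1<p<\infty$, $p\ne2$, $f=\frac1p\|\cdot\|^p$, and $\prec$ contains $\omega+\omega$;*

(5) *$\dim E=\infty$, $\nabla f$ is weakly sequentially continuous, and $\prec$ contains $\omega^2$.*

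*Then there are $u\in C=E$, a strictly increasing sequence $\{N_n\}$, and mappings $A_i$, each a ramp or zero, such that $0\in\mathcal F$ and the sequence (3.1) converges weakly to a point outside $\mathcal F$. In cases (1) and (2) it converges in norm to that point.*

*Proof* The given suborder consists of copies of $\omega$, called *ascending chains*, and copies of $\omega^*$, called *descending chains*, with one extra index in case (3).

We define the mappings in stages. At stage $n$ we place finitely many ramps at unused indices of the chains. We then choose $N_n$ larger than $N_{n-1}$ and than all indices used, and set $A_i=0$ for every $i\le N_n$ that is still unassigned. Earlier sweeps are unaffected. Only finitely many indices are assigned at any time, so:

* in an ascending chain, any new list can be placed *after* all old mappings of that chain;
* in a descending chain, any new list can be placed *before* all old mappings of that chain.

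At stage $n$, Lemma 2.5 is used with $r=r_n$. Every mapping will vanish at $0$. We write $G_\nu v=(\langle\nu,v\rangle-\frac12)_+\nu$. This ramp is a $Q$-list whenever $\nu$ vanishes on $Q$.

*Case 1.* Choose linearly independent points $a,b$ of level $1$, and functionals $\nu,\nu'$ with
$$\langle\nu,a\rangle=\langle\nu',b\rangle=1,\qquad\langle\nu,b\rangle=\langle\nu',a\rangle=0.$$
Let $O=\{x:\|\hat x-\hat a\|<\rho\}$, with $\rho$ so small that $\nu$ is positive on $O$. Take $u=ta\in O$ with $t>1$. Then $\ell(u)>1$ and $\langle\hat u-\hat a,a\rangle>0$. Both $a$ and $b$ lie in the closure of
$$\Omega=\{x:\ell(x)>1,\ \langle\nu,x\rangle>0,\ \langle\nu',x\rangle>0\}.$$
The first chain receives $\{0,b\}$-lists, starting with $G_\nu$, which counts as old at stage $0$. The second receives $\{0,a\}$-lists.

Suppose that $x_n\in O$ and $\ell(x_n)>1$. Choose $y\in\Omega$ so close to $b$ that the old mappings of the first chain vanish at $y$, and
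$$\ell(y)<\ell(x_n),\qquad D_f(b,y)<D_f(b,x_n).$$
Next choose $w\in\Omega\cap O$, within $1/(n+1)$ of $a$, so close to $a$ that the old mappings of the second chain vanish at $w$, and
$$\ell(w)<\ell(y),\qquad D_f(a,w)<D_f(a,y),\qquad\langle\hat u-\hat w,w\rangle>0.$$
By Lemma 2.5(a), new lists at the fronts of the two chains carry $x_n$ to $y$ and $y$ to $w$. Thus $w_n=w$. We have $x_{n+1}\in O$, and (2.3) gives $\ell(x_{n+1})\ge\ell(w)>1$. The induction continues, and $x_n\to a$. Since $G_\nu a\ne0$, we have $a\notin\mathcal F$.

*Case 2.* Take $a$ of level $1$, $u=2a$, and $\nu$ with $\langle\nu,a\rangle=1$. Both chains receive $\{0\}$-lists, and the first starts with $G_\nu$.

Suppose that $\ell(x_n)>1$. All old mappings vanish on a weak neighborhood of $0$, which contains a line through $0$. Choose $y$ on this line with $1<\ell(y)<\ell(x_n)$. By Lemma 2.5(b), a list at the front of the descending chain carries $x_n$ to $y$, and a list at the end of the ascending chain carries $y$ to $a$. Then $w_n=a$ and
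$$\ell(x_{n+1})\ge1+\alpha_n\langle\hat u-\hat a,a\rangle>1.$$
Again $x_n\to a\notin\mathcal F$.

*Common part of Cases 3–5.* In each case we fix an escaping sequence $\{v_k\}$ at a point $z\ne0$, of level $c$, with $\hat v_k\rightharpoonup\zeta$. The first chain is ascending and receives only $\{0,2z\}$-lists. The second receives $Q$-lists for a fixed set $Q$ of at most two points.

Take $t$ large and $u$ sufficiently close to $tz$. Since $\langle\nabla f(tz),z\rangle\ge f(tz)/t\to\infty$, condition (2.6) holds. By Lemma 2.1(ii), we may also assume $D_f(q,u)>\sup_kD_f(q,v_k)$ for $q\in Q$.

Let $\bar\alpha$ and $K$ be given by Lemma 2.6. Choose $n_0$ so that all $\alpha_n$ with $n\ge n_0$ are at most $\bar\alpha$ and meet the smallness requirements stated below. Those requirements do not depend on the stage. No list is placed before stage $n_0$, and $x_{n_0}=u$. At stage $n_0$, a list in the second chain carries $u$ to some $v_k$.

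Every stage $n\ge n_0$ will end with $w_n=v_{k_n}$. We choose $k_n\ge n$ after that stage's addition to the first chain, and so large that Lemma 2.6 applies to the whole first chain with $\alpha_n$ and $r_{n+1}$. Thus, at a stage $n>n_0$, the old mappings of the first chain send $x_n$ to a point $x'$ that satisfies (2.7) with $\alpha=\alpha_{n-1}$.

It remains to lead $x'$ to $v_k$ for arbitrarily large $k$, with the addition to the first chain independent of $k$, and to ensure $z\notin\mathcal F$. The theorem then follows, because $x_{n+1}-v_{k_n}\to0$ gives $x_n\rightharpoonup z$.

*Case 3.* Take any escaping sequence as above, put $Q=\{0,2z\}$, and let $\mu=\langle\zeta,z\rangle$. We have $D_f(\nabla f^*(\zeta),v_k)\to c-f^*(\zeta)$. Since $\{v_k\}$ does not converge in norm, $f^*(\zeta)<c$.

Let $S$ be the unit sphere of $\{\eta\in E^*:\langle\eta,z\rangle=0\}$, and fix $\nu_0$ with $\langle\nu_0,z\rangle=1$. For $\eta\in S$ and $(s,c')$ near $(0,c)$, there is a unique $\rho>0$ with $f^*(\zeta+s\nu_0+\rho\eta)=c'$. Put
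$$Y(\eta,s,c')=\nabla f^*(\zeta+s\nu_0+\rho\eta).$$
By convexity the root is transversal, so $Y$ is continuous and $\langle\eta,Y(\eta,s,c')\rangle>0$. In particular, $Y$ takes no value in $\mathbb Rz$.

Choose $\eta_1\in S$ and let $y_1=Y(\eta_1,0,c)$. Choose $\eta_2\in S$ vanishing at $y_1$ and let $y_2=Y(\eta_2,0,c)$. Then $z,y_1,y_2$ are linearly independent. Take the point $u$ of the common part outside their span, and choose $\nu$ with
$$\langle\nu,z\rangle=\langle\nu,y_1\rangle=1,\qquad\langle\nu,y_2\rangle=-1,\qquad\langle\nu,u\rangle=0.$$
At stage $0$, give the middle index the mapping $Gv=\langle\nu,v\rangle_+\nu$. Since $Gu=0$, we still have $x_{n_0}=u$. Since $Gz\ne0$, we have $z\notin\mathcal F$.

Consider a stage $n>n_0$. The sphere $S$ is connected and $\inf_n r_n>0$. So, for small $\alpha$, the intermediate value theorem gives a point $y'=Y(\eta,-\alpha,c+\alpha/2)$ with $\langle\nu,y'\rangle=(K+1)\alpha/r_n$. Define $y$ by
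$$\hat y=\hat y'+(K+1)\alpha\nu.$$
The resolvent of $G$ sends $y$ to $y'$, and
$$\langle\hat y',z\rangle=\mu-\alpha,\qquad\langle\hat y,z\rangle=\mu+K\alpha.$$
As $\alpha\to0$, $\langle\nu,y\rangle\to0$ uniformly in these choices. For small $\alpha$, (2.3) therefore gives
$$c<\ell(y')\le\ell(y)\le\ell(y')+(K+1)\alpha\langle\nu,y\rangle<c+\alpha.$$
Also $y\notin\mathbb Rz$, since otherwise $y=\langle\nu,y\rangle z$ would have level less than $c$.

By (2.5) and (2.7), a list at the end of the first chain carries $x'$ to $y$. For large $k$, the pair $(y',v_k)$ satisfies (2.5), and the old mappings of the descending chain vanish at $v_k$. A list at the front of that chain carrying $y'$ to $v_k$ completes the stage.

*Case 4.* Here $\hat x=|x|^{p-2}x$ and $\ell(x)=(1-\frac1p)\|x\|^p$. The function equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$ has integral zero, while its image under $\nabla f$ has integral $(2^{p-1}-2)/3\ne0$. Change its sign if necessary and add a small positive constant. This gives a step function $\phi$ with $\int\phi>0>\int\hat\phi$.

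Extend $\phi$ periodically and put $v_k(t)=\phi(kt)$. This is an escaping sequence at the constant function $z=\int\phi$, and $\zeta$ is the constant function $\int\hat\phi$. Thus $\langle\zeta,z\rangle<0$.

Let $Q=\{0\}$. At the start of stage $n_0+1$, append to the second chain a ramp $G_\nu$ with $\langle\nu,z\rangle=1$, and count it as old. Then $z\notin\mathcal F$.

For small $\alpha$, (2.7) gives $\langle\hat x',z\rangle<0$. Let $y$ be a multiple of a Rademacher function, with level $c+\alpha/2$ and with index so high that the old mappings of the second chain vanish at $y$. Since $\langle\hat y,z\rangle=0$, condition (2.5) holds for $(x',y)$. Append to the first chain a list carrying $x'$ to $y$, and to the second a $\{0\}$-list carrying $y$ to $v_k$.

*Case 5.* Choose linearly independent points $a,b$ of level $1$. By (2.1), $\langle\hat a-\hat b,a\rangle=D_f(a,b)>0$. Choose points $p_0,p_1,\dots$ alternately on the open segments $(0,a)$ and $(0,b)$, with levels increasing strictly to $1$. Take $p_0$ so close to $a$ that $\langle\hat p_0-\hat b,a\rangle>0$.

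By Lemma 2.5, finitely many $\{0\}$-steps lead from $p_{i+1}$ to $p_i$. Reversing and concatenating them gives a sequence $z_0=p_0,z_1,z_2,\dots$ with
$$\langle\hat z_{j+1}-\hat z_j,z_j\rangle>0\quad\text{for all }j. \tag{3.4}$$
Its levels increase by (2.3), so they are less than $1$. Both $a$ and $b$ are norm cluster points of this sequence. Hence there are arbitrarily large $m<m'$ with
$$\langle\hat z_0-\hat z_m,z_{m'}\rangle>0. \tag{3.5}$$

Number the chains $0,1,2,\dots$. Chain $j$ receives $\{0,2z_j\}$-lists. Use the common part with $z=z_0$, $c=2$ and $Q=\{0,2z_1\}$; weak continuity gives $\zeta=\hat z_0$. At the start of stage $n_0+1$, append $G_\nu$ to a chain $j$ with $z_j\in\mathbb Rb$, where $\langle\nu,b\rangle=0$ and $\langle\nu,z_0\rangle=1$, and count it as old. Then $z_0\notin\mathcal F$.

At a stage $n>n_0$, choose $m<m'$ as in (3.5), beyond all chains that contain ramps. Put $y_0=x'$. For small $\alpha$, (2.7) and (3.4) give $\langle\hat z_1-\hat y_0,z_0\rangle>0$. Fix levels $c+\alpha>c_1>\cdots>c_m>c$.

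For $1\le j\le m$, take $y_j$ far along an escaping sequence at $z_j$ of level $c_j$. By weak continuity, (3.4) and (3.5), we can arrange that the old mappings of chain $j$ vanish at $y_j$, that $\langle\hat z_0-\hat y_m,z_{m'}\rangle>0$, and that
$$y_{j+1}\notin\mathbb Rz_j,\qquad\langle\hat y_{j+1}-\hat y_j,z_j\rangle>0\qquad(0\le j<m).$$
Using (2.5), append to each chain $j<m$ a list carrying $y_j$ to $y_{j+1}$. For large $k$, the pair $(y_m,v_k)$ satisfies (2.5) with $z_{m'}$ in place of $z$. A list in chain $m'$ carrying $y_m$ to $v_k$ completes the stage. □

By Theorem 3.1(3), the order $\omega+\omega$ is safe in a Hilbert space when the weights are regular. Regularity is not needed for finite families, but it cannot be omitted here.

**Theorem 3.3** *Let $E$ be an infinite-dimensional Hilbert space, let $f=\frac12\|\cdot\|^2$, and let $\prec$ contain $\omega+\omega$. For every $\{r_n\}$ with $\inf_n r_n>0$, there are weights satisfying (1.3), a point $u\in C=E$, a strictly increasing sequence $\{N_n\}$, and mappings $A_i$, each a ramp or zero, such that $0\in\mathcal F$ and the sequence (3.1) has no norm convergent subsequence.*

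*Proof* Take mutually orthogonal infinite-dimensional closed subspaces $V,W,X$. Let $e_m,e'_m$, $m\ge0$, form an orthonormal system in $V$, and let $\rho_m=2-2^{-m}$. We first construct a route in $V$ and then make the iteration follow it.

*The route.* Let $\Gamma_m$ be the polygonal arc from $\rho_me_m$ to $\rho_{m+1}e_{m+1}$ with vertices
$$p_j=\rho_m\lambda^j\big(\cos(j\theta)e_m+\sin(j\theta)e_{m+1}\big),\qquad0\le j\le L.$$
Here $\theta=\pi/(2L)$, $\lambda^L=\rho_{m+1}/\rho_m$, and $L$ is so large that $\lambda\cos\theta>1$. Then
$$\langle p_i,p_{j+1}-p_j\rangle>0\quad\text{for }i\ge j, \tag{3.6}$$
because this number is a positive multiple of $\lambda\cos((i-j-1)\theta)-\cos((i-j)\theta)$. Define $\Gamma'_m$ in the same way, with $e'_m$ in place of $e_{m+1}$.

Enumerate the edges of $\Gamma_0,\Gamma'_0,\Gamma_1,\Gamma'_1,\dots$ in this order, following each arc from start to end. For an edge $\sigma$, let $\delta_\sigma$ be its final vertex minus its initial vertex. By (3.6), $\varepsilon_\sigma=\min_{a\in\sigma}\langle a,\delta_\sigma\rangle$ is positive.

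Choose inductively positive integers $L_\sigma$ and linearly independent vectors $g_\sigma\in W$ such that
$$\langle g_\sigma,g_\tau\rangle=-8/L_\sigma\ \text{ for every earlier edge }\tau,\qquad\|g_\sigma\|^2\le\min\{1,\varepsilon_\sigma\}/L_\sigma. \tag{3.7}$$
To do so, take $g\in W$ outside the span of the earlier vectors, with $\langle g,g_\tau\rangle=-8$ for each of them. Then put $g_\sigma=g/L_\sigma$ with $L_\sigma$ large.

The route consists of rounds $m=0,1,2,\dots$. Round $m$ follows $\Gamma_0,\dots,\Gamma_{m-1},\Gamma'_m$ and then jumps back to $e_0$. Each edge $\sigma$ is traversed in $L_\sigma$ equal moves. Let $a_0=e_0,a_1,\dots$ be the successive positions. They have norm at most $2$ and nonnegative coordinates. Put $g_n=g_\sigma$ if the move from $a_n$ to $a_{n+1}$ is along $\sigma$, and $g_n=0$ if it is a jump. We claim that
$$\langle a_t,a_{n+1}-a_n\rangle\ge\langle g_t,g_n\rangle\quad\text{whenever }t>n. \tag{3.8}$$

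If move $n$ is a jump, then $a_t\perp a_n$ and $\langle a_t,e_0\rangle\ge0$, so (3.8) holds. Suppose move $n$ is along an edge $\sigma$ of $\Gamma_m$ or $\Gamma'_m$. If move $t$ is a jump, then $g_t=0$ and $a_t$ is a positive multiple of some $e'_k$, and $\langle e'_k,\delta_\sigma\rangle\ge0$. Otherwise move $t$ is along an edge $\tau$, and there are three possibilities.

* If $\tau$ is earlier than $\sigma$ in the enumeration, use $\langle a_t,\delta_\sigma\rangle\ge-8$ and the first part of (3.7).
* If $\tau=\sigma$, use the second part of (3.7).
* If $\tau$ is later, then $\langle g_t,g_n\rangle<0$, so it suffices to show $\langle a_t,\delta_\sigma\rangle\ge0$. Within one arc this follows from (3.6). The case $\sigma\subset\Gamma_m$, $\tau\subset\Gamma'_m$ does not occur, because $\Gamma'_m$ is traversed only before the first traversal of $\Gamma_m$. In the remaining cases $a_t$ and $\delta_\sigma$ can share only the coordinate $e_{m+1}$, in which both are nonnegative.

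This proves (3.8).

*The iteration.* We proceed in stages as in Theorem 3.2. Put $u=32e_0$ and fix numbers $4>R_0>R_1>\cdots>3$. At stage $n$, the first chain receives a $Q$-list and the second a $Q_n$-list, where
$$Q=\{0\}\cup\{a_t:t\ge0\},\qquad Q_n=\{0\}\cup\{a_t+g_t:t>n\}.$$
The point $y_n$ between the chains and the next iterate will be
$$y_n=a_n+g_n+\beta_n\phi_n,\qquad x_{n+1}=a_{n+1}+\beta'_n\phi'_n.$$
The numbers $\beta_n,\beta'_n\in(2,4)$ are determined by $\|y_n\|=R_{2n}$ and $\|x_{n+1}\|=R_{2n+1}$. The vectors $\phi_n,\phi'_n$ are distinct terms of an orthonormal sequence in $X$, chosen during the construction. We use Lemma 2.5(b), noting that (2.4) holds if $\|y\|<\|x\|$ and $\langle q,y-x\rangle\ge0$ for all $q$ in the relevant set.

Since $a_n+g_n\in Q_k$ for all $k<n$, we can choose $\phi_n$ so that the old mappings of the second chain vanish at $y_n$. Append to the first chain a $Q$-list carrying $x_n$ to $y_n$. For $n\ge1$ this is possible because $y_n-x_n\perp V$. For $n=0$ it is possible because $\|u-q\|\ge30$ and $\|y_0-q\|\le6$ on $Q$. Now choose $\phi'_n$ so that all mappings placed so far in the first chain vanish at $x_{n+1}$.

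It remains to choose $\alpha_n$ and to append to the second chain a $Q_n$-list carrying $y_n$ to
$$w_n=(x_{n+1}-\alpha_nu)/(1-\alpha_n).$$

Suppose move $n$ is not a jump. By (3.8), condition (2.4) holds for $(y_n,x_{n+1})$. Since $Q_n$ is bounded, it also holds for $(y_n,w_n)$ if we choose $\alpha_n\in(0,2^{-n-1})$ small enough.

Suppose move $n$ is the jump of round $m$, and take $\alpha_n=1/(m+32)$. With $R=\|x_{n+1}\|<4$,
$$\|x_{n+1}-\alpha_nu\|^2=R^2-64\alpha_n+1024\alpha_n^2\le R^2-32\alpha_n\le(1-\alpha_n)^2R^2.$$
Hence $\|w_n\|\le R<\|y_n\|$. Moreover, for $t>n$,
$$\langle a_t+g_t,w_n-y_n\rangle=\frac{1-32\alpha_n}{1-\alpha_n}\langle a_t,e_0\rangle\ge0.$$
So (2.4) holds in this case too, and the stage is complete.

The weights tend to zero, and those at the jumps have a divergent sum. The components of $x_1,x_2,\dots$ in $X$ are mutually orthogonal and have norm greater than $2$. Thus no subsequence converges in norm. □

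Combining the three theorems gives the classification.

**Corollary 3.4** *Assume (1.3).*

(i) *An order is safe for all $E$, $f$, $\{\alpha_n\}$ and $\{r_n\}$ if and only if it embeds in $\omega+\omega^*$. The same holds with $E=\ell^2$ and $f=\frac12\|\cdot\|^2$ fixed.*

*In the remaining statements, $E$, $f$, $\{\alpha_n\}$ and $\{r_n\}$ are fixed.*

(ii) *If $2\le\dim E<\infty$, an order is safe if and only if it contains no copy of $\omega^*+\omega^*$.*

(iii) *If $\dim E=\infty$, an order that is not a well-order is safe if and only if it embeds in $\omega+\omega^*$.*

(iv) *If $\dim E=\infty$, $\nabla f$ is weakly sequentially continuous and the weights are regular, an order is safe if and only if it embeds in $\omega+\omega^*$ or is a well-order of type less than $\omega^2$. The condition on $\nabla f$ holds for $E=\ell^p$, $f=\frac1p\|\cdot\|^p$, $1<p<\infty$.*

(v) *If $E=L^p[0,1]$, $f=\frac1p\|\cdot\|^p$, $1<p<\infty$ and $p\ne2$, an order is safe if and only if it embeds in $\omega+\omega^*$.*

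*Proof* Sufficiency is Theorem 3.1. Necessity follows from Lemma 2.4 and Theorem 3.2, together with Theorem 3.3 for (i). For (iv), note that every well-order of type at least $\omega^2$ contains $\omega^2$. In $\ell^p$, the mapping $\nabla f$ is bounded on bounded sets and acts continuously on each coordinate, so it is weakly sequentially continuous. □

**Remark 3.5** In a Hilbert space with $f=\frac12\|\cdot\|^2$, the sequence (3.1) converges to $P^f_{\mathcal F}u$ for every order if $\alpha_nN_n\to0$. Indeed, by (2.2) and the Cauchy–Schwarz inequality, every point of sweep $n$ lies within $\sqrt{2N_nd_n}$ of $w_n$. By Lemma 2.3, $\limsup_l h_{n_l}\le0$ whenever $n_l\to\infty$ and $N_{n_l}d_{n_l}\to0$. So for each $\varepsilon>0$ there is $K$ with $h_n\le\varepsilon+KN_nd_n$ for large $n$. Then (3.2) eventually gives $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon$, and hence $\limsup_n s_n\le\varepsilon$.

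Boundedness of $\alpha_nN_n$ is not enough, even for linear mappings and standard parameters.

**Example 3.6** Let $C=E=\mathbb R^2$, $f=\frac12\|\cdot\|^2$, $u=(1,0)$, $r_n=1$, $\alpha_n=1/(n+2)$ and $N_n=n+1$. Let $\{\theta_i/2\pi\}$ be the sequence $\frac12,\frac14,\frac34,\frac18,\dots$ of dyadic fractions, and put $i\prec j$ when $\theta_i<\theta_j$. Let $A_i=I-P_i$, where $P_i$ is the orthogonal projection onto the line at angle $\theta_i$. Then $\mathcal F=\{0\}$, and $T_{i,1}$ halves the component normal to that line.

Let $S_n$ be the linear map of sweep $n$. Its adjoint runs through the same angles from $2\pi$ down to $0$, with gaps $\beta_j\le\beta:=4\pi\alpha_n$. Follow $u$ in the frame that turns with the line. After each resolvent, the normal component is at most $\beta$ in absolute value. A turn by $\beta_j$ changes the tangential component by at most $\frac12\beta_j^2+\beta\beta_j$. Hence $\|S_n^*u-u\|\le(3\pi+2)\beta\le48\pi\alpha_n$, and
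$$\langle x_{n+1}-x_n,u\rangle\ge\alpha_n\big(1-(1+48\pi)\|x_n\|\big).$$
Since $\sum_n\alpha_n=\infty$, the sequence $\{x_n\}$ cannot converge to $0$.

## 4 Application

We now consider common minimizers, which were treated for finite families in [1, Section 4]. Let $\varphi_i:E\to\mathbb R$, $i\in\mathbb N$, be convex and continuously Fréchet differentiable, with a common minimizer over $C$. For $A_i=\nabla\varphi_i|_C$ we have $F_i=\arg\min_C\varphi_i$ and
$$T_{i,r}x=\arg\min_{y\in C}\Big\{\varphi_i(y)+\tfrac1rD_f(y,x)\Big\}.$$
Call an order *safe for minimization* if the conclusion in the definition of safety holds for all such families.

**Theorem 4.1** *Under the same assumptions, every statement of Corollary 3.4 holds with "safe for minimization" in place of "safe". This remains true if each $\nabla\varphi_i$ is required to be Lipschitz, with a constant that may depend on $i$.*

*Proof* A safe order is safe for minimization. Conversely, each mapping in Theorems 3.2 and 3.3 is either zero or the gradient of a convex function $\frac\lambda2(\langle\eta,\cdot\rangle-\beta)_+^2$. These gradients are Lipschitz, and $0$ is a common minimizer. □

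**Remark 4.2** Theorem 3.1(1) contains Theorem 3.1 of [1]: take the usual order, $N_n\ge N$, and $A_i=0$ for $i>N$. It also covers the growing compositions $T_{N_n,r_n}\circ\cdots\circ T_{1,r_n}$ and $T_{1,r_n}\circ\cdots\circ T_{N_n,r_n}$, with no restriction on the growth of $N_n$. Corollary 3.4(i) and Theorem 4.1 show that, under the hypotheses of [1], neither of its two theorems extends to (3.1) for any order beyond the suborders of $\omega+\omega^*$.

**Remark 4.3** For a fixed infinite-dimensional space, function and parameters outside the scope of Corollary 3.4(iv) and (v), the only orders that may be left undecided are the well-orders of type at least $\omega+\omega$.
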